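\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{runex}{Running Example}

\newcommand{\Rmech}{R_{\mathrm{mech}}}
\newcommand{\Hmech}{H_{\mathrm{mech}}}
\newcommand{\Bcrit}{B_\mu^{\mathrm{crit}}}
\newcommand{\pistar}{\pi^*}
\newcommand{\pihat}{\hat{\pi}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\TS}{\mathrm{TS}_{\mathrm{hyb}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Regret Bounds\\ for Mechanistic Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
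Shufaro, Benor and Mannor measure a mechanistic prior by the entropy $\Hmech$ that its recommendation leaves in the optimal policy. Their main result places the worst-case Bayesian regret, with $K$ policies and $N$ rounds, between $c\sqrt{KN\Hmech/\log K}$ and $C\sqrt{KN\Hmech}$. Both bounds are imported from earlier information-theoretic work. We prove them from scratch, without Kullback--Leibler divergence, chain rules, or the inequalities of Fano and Pinsker. The \emph{lower bound} follows from the overlap of two Gaussian densities. It holds for every algorithm and every horizon, and it does not need the condition on the algorithm that the original proof assumes. The \emph{upper bound} follows from Cauchy--Schwarz and a telescoping sum. The same two estimates also close the $\sqrt{\log K}$ gap between the bounds.
\end{abstract}

\section{Introduction}

A calibrated mechanistic model recommends a policy before any reward has been observed. \citet{sbm2026} ask how much regret this recommendation saves, and they answer in terms of the residual entropy $\Hmech$ of the optimal policy given the recommended one. Their Theorem~1 bounds the regret of any algorithm from below, and their Theorem~2 bounds the regret of Thompson sampling from above. Their model certificate is a consequence of the first theorem.

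The work in both theorems is done by citation. The lower bound invokes an entropy-constrained bound of \citet{smwm2025}, which is built on Fano's inequality, local packings of the simplex and the method of \citet{yang1999}. That result assumes a divergence condition on the action distributions of the algorithm, and the proof in \citet{sbm2026} inherits the condition. The upper bound invokes the information-ratio analysis of \citet{russo2016}.

Here we bound the regret one arm at a time and bring in entropy only at the end. An arm that is optimal with small probability $q$ costs about $\sqrt{Nq}$. To see why, let its mean lie $1/\sqrt{Nq}$ above or below that of a known arm. Deciding which takes about $Nq$ plays and costs $\sqrt{Nq}$. Leaving the question open costs $q\cdot N/\sqrt{Nq}$, which is the same amount. Our lower bound makes this calculation exact, and our upper bound shows that Thompson sampling pays no more.

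\subsection{Contributions}

\textbf{A lower bound from one Gaussian test.}
Proposition~\ref{prop:any} constructs a hard instance for any full-support law of the optimal arm. The prior weights make the regret at least a weighted sum of the error probabilities of tests between two Gaussian vectors. Theorem~1 of \citet{sbm2026} follows in two lines. We then show that the mechanistic information and the residual entropy of the hard instance can both be prescribed.

\textbf{An upper bound from Cauchy--Schwarz.}
Theorem~\ref{thm:ub} recovers their Theorem~2 using only second moments of the rewards.

\textbf{The exact rate.}
As a by-product, the worst-case regret has order $\sqrt{KN\Hmech/\log(4K/\Hmech)}$ for large $N$, and Thompson sampling attains it.

\textbf{Paper organization.}
Section~\ref{sec:setting} recalls the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares the arguments with earlier ones. All proofs are in Appendix~\ref{app:proofs}. For the original lower bound, Appendix~\ref{app:any} and the first paragraph of Appendix~\ref{app:lb} suffice.

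\section{Setting}
\label{sec:setting}

We work in the hybrid setting of \citet{sbm2026}, with the $K\ge2$ policies labelled $1,\dots,K$ and called arms. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

\subsection{The policy bandit}

A model $M$ has a vector of mean rewards $\theta(M)\in\R^K$. The true model $M^*$ has law $\rho$. Its best arm is $\pistar$, with ties broken by a fixed rule, and $\mu$ is the law of $\pistar$. A pre-trial measurement returns
\[
Z=h(M^*)+\nu,\qquad \nu\sim\mathcal N(0,\sigma_\nu^2I_d),
\]
where $h$ is a bijection from the model space to $\R^d$. The recommendation $\pihat$ is the best arm of the calibrated model $h^{-1}(Z)$. In round $t$ the learner plays an arm $A_t$ and sees $r_t=\theta_{A_t}(M^*)+\xi_t$, where $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The variables $M^*,\nu,\xi_1,\xi_2,\dots$ are independent.

\begin{definition}[Bayesian regret]
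$\BR(N)=\E\sum_{t=1}^N\bigl(\theta_{\pistar}(M^*)-\theta_{A_t}(M^*)\bigr)$.
\end{definition}

In our lower bounds the algorithm may randomize, may know $N$ and the instance, and may read all of $Z$. The algorithm in the upper bounds sees $Z$ only through $\pihat$.

\subsection{Identifiability}

Let $\|M-M'\|_\mu$ be the standard deviation of $\theta_k(M)-\theta_k(M')$ for $k\sim\mu$. This is the centered occupancy-weighted distance in Assumption~2 of \citet{sbm2026}. As there, it vanishes on models whose rewards differ by a common offset. Their Assumption~3 is the following.

\begin{assumption}[Identifiability]
\label{ass:id}
For some $L_h>0$ and all models $M,M'$,
\[
\sqrt d\,L_h\|M-M'\|_\mu\le\|h(M)-h(M')\|_2 .
\]
\end{assumption}

The assumption holds whenever $\theta\circ h^{-1}$ is Lipschitz, because $\|M-M'\|_\mu\le\|\theta(M)-\theta(M')\|_2$. An instance that satisfies it is a \emph{hybrid instance}.

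\subsection{Mechanistic information}

\begin{definition}[Mechanistic information and residual entropy]
\[
\Rmech=I(\pistar;\pihat),\qquad \Hmech=H(\mu)-\Rmech=H(\pistar\mid\pihat).
\]
\end{definition}

The lower bound asks for one prior $\mu$ that serves all horizons. We call an instance \emph{scaled} if
\[
\theta_k(M)=\tfrac12+\sigma g_k(M)/\sqrt N ,
\]
where $\rho$, $h$, $\sigma_\nu$ and the \emph{profile} $g$ do not depend on $N$. In a scaled instance the joint law of $(\pistar,\pihat)$ is the same for all $N$, and hence so are $\mu$, $\Rmech$ and $\Hmech$.

\begin{runex}[Eight doses]
\label{ex:doses}
The dosing example of \citet{sbm2026} has $K=8$. Suppose that the recommended dose is uniformly distributed, that it is optimal with probability $0.65$, and that each other dose is optimal with probability $0.05$. Then $H(\mu)=\log 8$, $\Hmech\approx1.33$ and $\Rmech\approx0.75$.
\end{runex}

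\section{Regret Bounds}
\label{sec:main}

\subsection{Lower and upper bounds}

We begin with the estimate that carries the lower bound.

\begin{proposition}[Lower bound for any prior]
\label{prop:any}
Let $q$ be a distribution on the arms with all $q_k>0$. There is a scaled hybrid instance with $\mu=q$ such that, for every algorithm and every $N\ge1$,
\begin{equation}
\label{eq:any}
\BR(N)\ \ge\ \frac{\sigma\sqrt N}{7}\sum_{k=1}^K\sqrt{q_k}\,(1-q_k).
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:any}, asks of each arm $k$ only whether it is played more than $Nq_k$ times.

\begin{theorem}[Hybrid regret lower bound]
\label{thm:lb}
Let $K\ge2$.

\emph{(a)} There is a scaled hybrid instance with uniform $\mu$ such that, for every algorithm and every $N\ge1$,
\begin{equation}
\label{eq:lb}
\BR(N)\ \ge\ c\,\sqrt{\frac{KN\Hmech}{\log K}},
\end{equation}
where $c=\sigma/14$.

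\emph{(b)} Let $R\ge0$ and $H>0$ satisfy $R+H\le\log K$, and let $\eta>0$. There is a scaled hybrid instance with $|\Rmech-R|<\eta$ and $|\Hmech-H|<\eta$ such that, for every algorithm and every $N\ge1$,
\begin{equation}
\label{eq:lb2}
\BR(N)\ \ge\ \frac{\sigma}{30}\sqrt{\frac{KN\Hmech}{\log(4K/\Hmech)}} .
\end{equation}
If $\Hmech\ge1/K$, this gives \eqref{eq:lb} with $c=\sigma/60$.
\end{theorem}

Part (a) is Theorem~1 of \citet{sbm2026}, with $N_0=1$, with a prior that does not depend on the algorithm, and with the noise level shown in the constant. That theorem asks for only one prior. Part (b) goes further and supplies a hard instance at every level of mechanistic information and residual entropy. Both parts are proved in Appendix~\ref{app:lb}.

For the upper bound, let $q=\PP(\pistar=\cdot\mid\pihat)$ be the hybrid prior. The algorithm $\TS$ draws each arm from the posterior law of $\pistar$ given $\pihat$ and the rounds played so far. Regret is measured in units of reward, so a universal constant presupposes a normalization. We assume that
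\begin{equation}
\label{eq:v}
\E\bigl[(r_t-\tfrac12)^2\bigm| M^*,Z,A_1,r_1,\dots,r_{t-1},A_t\bigr]\le v^2 .
\end{equation}
For means in $[0,1]$ this holds with $v^2=\sigma^2+1/4$. The upper bounds need the noise to be conditionally centered but not Gaussian, so they also cover rewards in $[0,1]$, with $v=1/2$.

\begin{theorem}[Thompson sampling upper bound]
\label{thm:ub}
Under \eqref{eq:v}, for every $N\ge1$,
\begin{equation}
\label{eq:ub}
\BR_{\TS}(N)\ \le\ v\sqrt{8N}\;\E\sum_{k=1}^K\sqrt{q_k\bigl(1-\sqrt{q_k}\bigr)}\ \le\ 2v\sqrt{KN\Hmech}.
\end{equation}
\end{theorem}

The outer inequality is Theorem~2 of \citet{sbm2026}. The proof is in Appendix~\ref{app:ub}. The middle expression has the same shape as \eqref{eq:any}, and comparing it with entropy more carefully removes the gap between the two theorems.

\begin{proposition}[The lower bound is attained]
\label{prop:sharp}
Under \eqref{eq:v}, if $\Hmech>0$, then
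\[
\BR_{\TS}(N)\ \le\ 25\,v\sqrt{\frac{KN\Hmech}{\log(4K/\Hmech)}}\ \le\ 36\,v\sqrt{\frac{KN\Hmech}{\log K}} .
\]
\end{proposition}

Proposition~\ref{prop:sharp} is proved in Appendix~\ref{app:sharp}. It also shows that, for bounded means, the denominator in \eqref{eq:lb2} cannot be replaced by $\log K$ when $\Hmech$ is arbitrarily small.

\begin{remark}[Dependence on the horizon]
\label{rem:scale}
In the instance of Proposition~\ref{prop:any}, the true means lie in $[0,1]$ once $N\ge4\sigma^2/\min_kq_k$. The instances of Theorem~\ref{thm:lb} are built from it, so the upper bounds apply to them for large $N$. The prior $\mu$ is fixed, while the reward gaps shrink with $N$. This is unavoidable: if the law of the mean rewards in $[0,1]^K$ is fixed too, then $\BR_{\TS}(N)=o(\sqrt N)$ (Appendix~\ref{app:ub}).
\end{remark}

\begin{runex}[Bounds for eight doses]
For the posterior in Running Example~\ref{ex:doses}, the right side of \eqref{eq:any} is about $0.25\,\sigma\sqrt N$. The two upper bounds in \eqref{eq:ub} are about $4.9\,v\sqrt N$ and $6.5\,v\sqrt N$.
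\end{runex}

\subsection{Critical bias}

For completeness we record the certificate that \citet[Theorem~3]{sbm2026} deduce from the lower bound. Put $B_\mu^2=\E\|M^*-h^{-1}(Z)\|_\mu^2$ and $\sigma_h^2=\operatorname{tr}\operatorname{Cov}h(M^*)$.

\begin{theorem}[Critical bias]
\label{thm:crit}
For a hybrid instance with $H(\mu)>0$, and for $s>1$, let
\[
\Bcrit(s)=\frac{\sigma_h/L_h}{\sqrt{\exp\bigl(\tfrac2d(1-1/s)H(\mu)\bigr)-1}} .
\]
If $B_\mu\ge\Bcrit(s)$, then $\Hmech\ge H(\mu)/s$. In that case \eqref{eq:lb} implies $\BR(N)\ge c\sqrt{KNH(\mu)/(s\log K)}$.
\end{theorem}

The regret conclusion is a worst-case statement, like the bound it comes from. The deduction is theirs, and we reproduce it in Appendix~\ref{app:crit}.

\section{Related Work}
\label{sec:related}

\paragraph{Bandit lower bounds.}
The entropy-dependent rate in \eqref{eq:lb} was introduced by \citet{smwm2025}. For a uniform prior one could instead adapt the classical $\sqrt{KN}$ bound. Its usual proofs need a chain rule for the divergence between adaptively collected samples, then the Pinsker or Bretagnolle--Huber inequality, and then an averaging or pigeonhole step over the arms \citep{auer2002,ls2020}. Proposition~\ref{prop:any} needs none of these three steps and treats non-uniform priors as well.

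Several of its ingredients are borrowed. The closest earlier work is \citet{lattimore2015}, who uses the same pattern of means, with one reference arm and one sign flip, to compare the worst-case regrets against different arms. His gaps depend on the algorithm, and his proof uses relative entropy. \citet{liu2016} use gaps of order $1/\sqrt{Nq}$ to bound the regret of Thompson sampling from below with two arms and two models. Drawing the rewards in advance and keeping only the first few for one arm is a standard device \citep[Chapter~2]{slivkins2019}. Bounding testing error by the overlap of two densities is the method of \citet{lecam1973}. We add the random reference arm and the weights \eqref{eq:prior}. They give the optimal arm any prescribed law and make the two errors of each test equally costly.

\paragraph{Thompson sampling.}
The entropy bound and the decomposition \eqref{eq:decomp} are due to \citet{russo2016}, and \citet{bubeck2013} prove the prior-free rate $\sqrt{KN}$. The square-root potential and its use with the Hellinger distance come from \citet{ls2019}, who also obtain $\sqrt{KN}$. Following each event $\{\pistar=k\}$ separately is the idea behind the coordinate entropy of \citet{bubeck2019}. Our proof combines the last two ideas. We telescope the square-root potential for each arm before summing over the arms, which produces the factor $1-\sqrt{q_k}$ and hence the entropy. For two arms and two models, \citet{liu2016} already remove the logarithm from the entropy bound under a likelihood-ratio assumption. We do not know an earlier source for Propositions~\ref{prop:any} and~\ref{prop:sharp}.

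\section{Discussion}

Both regret bounds for mechanistic priors reduce to the fact that an arm of small posterior probability $q_k$ costs about $\sqrt{Nq_k}$ in the worst case. The residual entropy enters through scalar inequalities. At a given entropy, a hardest posterior, up to constants, favors one arm and spreads its remaining mass evenly. The logarithm in the lower bound is the entropy per unit of that remaining mass.

\paragraph{Limitations.}
The lower bound uses the Gaussian reward noise of the original setting, and we have not optimized the constants. The measurement in Theorem~\ref{thm:lb}(b) is designed to reach a prescribed information level and is not a model of an assay. We do not revisit the burn-in results or the simulations of \citet{sbm2026}.

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:any}}
\label{app:any}

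\begin{proof}
\emph{The instance.}
A model is a vector $u\in\R^K$, with profile $g(u)=u$. Take $h(u)=u/a$ and $\sigma_\nu=1$, for any $a\ge3/\sqrt{\min_kq_k}$. Assumption~\ref{ass:id} holds because $\theta\circ h^{-1}$ is affine. For arms $i$ and $j$, possibly equal, the prior puts weight $w_{ij}$ on the model $u^{ij}$, where
\begin{equation}
\label{eq:prior}
u^{ij}_k=\begin{cases}0,&k=i,\\ +1/\sqrt{q_k},&k=j\ne i,\\ -1/\sqrt{q_k},&\text{otherwise,}\end{cases}
\qquad
w_{ij}=\begin{cases}\dfrac{q_i}{2},&j=i,\\[8pt] \dfrac{q_i\,q_j}{2(1-q_j)},&j\ne i.\end{cases}
\end{equation}
The best arm of $u^{ij}$ is $j$, and $\sum_iw_{ij}=q_j$. Hence $\mu=q$.

\emph{From regret to tests.}
Write $\PP_{ij}$ and $\E_{ij}$ for probability and expectation under $u^{ij}$. Let $T_j$ be the number of plays of arm $j$, and put $\delta_j=\sigma/\sqrt{Nq_j}$ and $G_j=\{T_j>Nq_j\}$. Let $j\ne i$. Under $u^{ii}$, each play of $j$ costs $\delta_j$. Under $u^{ij}$, each play of an arm other than $j$ costs at least $\delta_j$. The weights satisfy $w_{ii}Nq_j=w_{ij}N(1-q_j)=Nq_iq_j/2$. Summing over ordered pairs gives
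\begin{align}
\BR(N)&\ \ge\ \sum_{i\ne j}\delta_j\Bigl(w_{ii}\,\E_{ii}[T_j]+w_{ij}\,\E_{ij}[N-T_j]\Bigr)\notag\\
&\ \ge\ \frac{\sigma\sqrt N}{2}\sum_{i\ne j}q_i\sqrt{q_j}\,\Bigl(\PP_{ii}(G_j)+\PP_{ij}(G_j^c)\Bigr).
\label{eq:tests}
\end{align}

\emph{The test.}
Fix $i\ne j$ and the random seed of the algorithm. Draw $N$ rewards for each arm in advance, so that the $m$-th play of an arm reveals its $m$-th reward. To decide whether $G_j$ occurs, run the algorithm until the game ends or it requests reward number $\lfloor Nq_j\rfloor+1$ of arm $j$. Thus $G_j$ is determined by $Z$, the rewards of the other arms, and the first $\lfloor Nq_j\rfloor$ rewards of arm $j$.

After the rewards are divided by $\sigma$, these data form a Gaussian vector with identity covariance. Let $f_0$ and $f_1$ be its densities under $u^{ii}$ and $u^{ij}$. The two models differ only in the sign of coordinate $j$, so the distance $D$ between the two means satisfies
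\[
\Bigl(\frac D2\Bigr)^2=\frac{\lfloor Nq_j\rfloor}{Nq_j}+\frac1{a^2q_j}\le\frac{10}9<1.06^2 .
\]
The densities cross on the hyperplane halfway between the means. Therefore
\[
\PP_{ii}(G_j)+\PP_{ij}(G_j^c)\ \ge\ \int\min(f_0,f_1)\ =\ 2\Phi(-D/2)\ \ge\ 2\Phi(-1.06)\ >\ \tfrac27 .
\]
Average over the seed, substitute into \eqref{eq:tests}, and use $\sum_{i:\,i\ne j}q_i=1-q_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\label{app:lb}

\begin{proof}[Proof of (a)]
For uniform $q$, the sum in \eqref{eq:any} is $(K-1)/\sqrt K\ge\sqrt K/2$. Hence $\BR(N)\ge\sigma\sqrt{KN}/14$, and \eqref{eq:lb} follows from $\Hmech\le\log K$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{A posterior of entropy $H$.}
Let $q^s$ put mass $1-\varepsilon$ on arm $s$ and mass $\varepsilon/(K-1)$ on each other arm. By continuity, some $\varepsilon\in(0,1-1/K]$ gives $q^s$ entropy $H$. Since $-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon$ and $\log(ex)\le2\sqrt x$,
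\[
H\ \le\ \varepsilon\log(eK/\varepsilon)\ \le\ 2\sqrt{\varepsilon K}.
\]
The outer inequality gives $eK/\varepsilon\le(4K/H)^2$, and the first one then gives $H\le2\varepsilon\log(4K/H)$. Each arm $k\ne s$ has $q^s_k\le1/2$, so
\begin{equation}
\label{eq:spike}
\sum_k\sqrt{q^s_k}\,(1-q^s_k)\ \ge\ \tfrac12\sqrt{\varepsilon(K-1)}\ \ge\ \frac14\sqrt{\frac{KH}{\log(4K/H)}} .
\end{equation}

\emph{A prior of entropy $R+H$.}
Draw an arm $S$ from a law $\lambda$. Given $S$, draw $U\in\R^K$ from the prior \eqref{eq:prior} with $q=q^S$, and let $\pistar$ be the best arm of $U$. Then $H(\pistar\mid S)=H$ for every $\lambda$. As $\lambda$ moves from a point mass to the uniform law, the entropy of $\pistar$ moves continuously from $H$ to $\log K$. Choose $\lambda$ so that it equals $R+H$.

\emph{A measurement that recommends $S$.}
Let the models be pairs $(y,u)\in\R\times\R^K$, and let $M^*=(S,U)$. Write $\langle y\rangle$ for the element of $\{1,\dots,K\}$ nearest to $y$, and $e_k$ for the $k$-th basis vector. For large $a$, take $\sigma_\nu=1$ and
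\[
h(y,u)=(ay,\;u/a),\qquad g(y,u)=u+a^3\,|\sin2\pi y|\;e_{\langle y\rangle}.
\]
The sine vanishes wherever $\langle y\rangle$ jumps. So $g$ is Lipschitz and Assumption~\ref{ass:id} holds.

The sine also vanishes at integers, so the true profile is $U$. Given $S$, the first coordinate of $Z$ is independent of $U$ and of all other noise, and it can be counted as part of the seed. What remains is the instance of Appendix~\ref{app:any} for $q^S$. By \eqref{eq:any} and \eqref{eq:spike}, every algorithm has
\begin{equation}
\label{eq:target}
\BR(N)\ \ge\ \frac\sigma{28}\sqrt{\frac{KNH}{\log(4K/H)}}\qquad\text{for all }N\ge1 .
\end{equation}

Write $\nu=(\nu_0,\nu')$. The calibrated model is $(S+\nu_0/a,\;U+a\nu')$. Fix $(S,U,\nu)$ with $\nu_0\ne0$ and let $a\to\infty$. The calibrated profile is $2\pi|\nu_0|a^2e_S+O(a)$, so eventually $\pihat=S$. Hence $\PP(\pihat\ne S)\to0$. Entropy is continuous on a finite simplex, so $\Hmech\to H$ and $\Rmech\to R$. For large $a$, chosen independently of $N$, both are within $\eta$ of their limits and \eqref{eq:target} implies \eqref{eq:lb2}.

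Finally, if $\Hmech\ge1/K$, then $\log(4K/\Hmech)\le\log(4K^2)\le4\log K$.
\end{proof}

\begin{remark}[Support of the prior]
\citet{sbm2026} declare $h$ on the support of $\rho$, whereas our priors have finite support inside the domain of $h$. To make the two sets equal, mix $\rho$ with a standard Gaussian law of small weight $\beta$. Regret is nonnegative under every model, so the lower bounds lose at most a factor $1-\beta$. The law of $(\pistar,\pihat)$ moves by at most $\beta$ in total variation, and in part (a) $\mu$ stays uniform. Since $\Phi(-1.06)>1/7$ strictly, Theorem~\ref{thm:lb} holds unchanged for small $\beta$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ub}}
\label{app:ub}

\begin{proof}
Subtract $1/2$ from all rewards and means, write $\theta=\theta(M^*)$, and condition on $\pihat$ until the last step. Let $\E_t$ denote expectation given the first $t$ rounds, and let $p_{t,k}=\E_t\one\{\pistar=k\}$, so that $p_{0,k}=q_k$. Given these rounds, $A_{t+1}$ has law $p_t$ and is independent of $M^*$. Hence
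\begin{equation}
\label{eq:decomp}
\E_t[\theta_{\pistar}-\theta_{A_{t+1}}]=\sum_k\gamma_{t,k},
\qquad \gamma_{t,k}=\E_t\bigl[(\one\{\pistar=k\}-p_{t,k})\,\theta_k\bigr].
\end{equation}

\emph{One round.}
Fix $t$ and $k$, and abbreviate $p=p_{t,k}$, $p'=p_{t+1,k}$ and $r=r_{t+1}$. If $p=0$, then $\gamma_{t,k}=0$. Otherwise let $\E'$ be $\E_t$ conditioned further on $A_{t+1}=k$, which does not change the law of $M^*$. The reward $r$ is known after round $t+1$, so the tower rule and \eqref{eq:v} give
\[
\gamma_{t,k}=\E'\bigl[(\one\{\pistar=k\}-p)\,r\bigr]=\E'[(p'-p)\,r],
\qquad
\E'[p'r^2]=\E'\bigl[\one\{\pistar=k\}\,r^2\bigr]\le pv^2 .
\]
Factor $p'-p=(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)$ and apply Cauchy--Schwarz:
\begin{align*}
\gamma_{t,k}^2
&\le\E'\bigl[(\sqrt{p'}-\sqrt p)^2\bigr]\cdot2\,\E'\bigl[(p'+p)r^2\bigr]
\le4v^2\,p\,\E'\bigl[(\sqrt{p'}-\sqrt p)^2\bigr]\\
&\le4v^2\,\E_t\bigl[(\sqrt{p'}-\sqrt p)^2\bigr]
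=8v^2\sqrt p\,\bigl(\sqrt p-\E_t\sqrt{p'}\bigr).
\end{align*}
The third inequality holds because arm $k$ is played with probability $p$. The equality uses $\E_tp'=p$.

\emph{All rounds.}
Put $x_t=\E\sqrt{p_{t,k}}$. This sequence starts at $\sqrt{q_k}$, is nonincreasing by concavity, and never falls below $\E p_{t,k}=q_k$. The last display and Cauchy--Schwarz give $(\E\gamma_{t,k})^2\le8v^2x_t(x_t-x_{t+1})$. Bounding the first factor $x_t$ by $\sqrt{q_k}$ and telescoping,
\begin{equation}
\label{eq:l2}
\sum_{t=0}^{N-1}(\E\gamma_{t,k})^2\ \le\ 8v^2\sqrt{q_k}\,(\sqrt{q_k}-q_k)\ =\ 8v^2q_k(1-\sqrt{q_k}).
\end{equation}
Apply Cauchy--Schwarz over $t$, sum over $k$, and average over $\pihat$. This proves the first inequality in \eqref{eq:ub}. The second follows from $1-\sqrt{q_k}\le\frac12\log(1/q_k)$, Cauchy--Schwarz, and $\E\sum_kq_k\log(1/q_k)=\Hmech$.
\end{proof}

If the instance does not depend on $N$, then \eqref{eq:l2} shows that $(\E\gamma_{t,k})_{t\ge0}$ is square-summable for each arm and each value of $\pihat$. The partial sums of a square-summable sequence are $o(\sqrt N)$, by Cauchy--Schwarz applied to its tails. This proves the last claim of Remark~\ref{rem:scale}.

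\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Write $H=\Hmech$ and $x=4K/H>1$. Put $b_k=q_k\log(1/q_k)$, so that $\E\sum_kb_k=H$. Let $m$ be an arm with the largest $q_m$. Its term in \eqref{eq:ub} is at most $\sqrt{1-q_m}\le\sum_{k\ne m}\sqrt{q_k}$. Hence
\[
\BR_{\TS}(N)\le2v\sqrt{8N}\;\E\sum_{k\ne m}\sqrt{q_k}.
\]
Let $k\ne m$, so that $q_k\le1/2$. If $q_k\le x^{-1/2}$, then $\sqrt{q_k}\le\sqrt{2b_k/\log x}$. Otherwise $\sqrt{q_k}\le x^{1/4}q_k\le x^{1/4}b_k/\log2$. By Cauchy--Schwarz,
\[
\E\sum_{k\ne m}\sqrt{q_k}\ \le\ \sqrt{\frac{2KH}{\log x}}+\frac{x^{1/4}H}{\log2}
\ \le\ \Bigl(\sqrt2+\frac2{\log2}\Bigr)\sqrt{\frac{KH}{\log x}},
\]
where the last step uses $x^{1/4}H=2\sqrt{KH/\sqrt x}$ and $\log x\le\sqrt x$. The first bound follows because $2\sqrt8\,(\sqrt2+2/\log2)<25$. For the second, $H\le\log K\le\sqrt K$ gives $\log x\ge\frac12\log K$, and $25\sqrt2<36$.
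\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}
\label{app:crit}

\begin{proof}
Assumption~\ref{ass:id}, applied to $M^*$ and $h^{-1}(Z)$, gives $dL_h^2B_\mu^2\le\E\|\nu\|_2^2=d\sigma_\nu^2$. Thus $\sigma_\nu\ge L_h\Bcrit(s)$.

We use two textbook facts \citep{cover2006}. Applying functions to two random variables cannot increase their mutual information. Also, a random vector in $\R^d$ whose coordinates have variance at most $V$ has differential entropy at most $\frac d2\log(2\pi eV)$, with equality for $\mathcal N(0,VI_d)$.

Now $I(M^*;Z)$ is the differential entropy of $Z$ minus that of $\nu$, and each coordinate of $Z$ has variance at most $\sigma_h^2+\sigma_\nu^2$. Therefore
\[
\Rmech\ \le\ I(M^*;Z)\ \le\ \frac d2\log\Bigl(1+\frac{\sigma_h^2}{\sigma_\nu^2}\Bigr)\ \le\ \Bigl(1-\frac1s\Bigr)H(\mu).
\]
Hence $\Hmech\ge H(\mu)/s$, and substituting this into \eqref{eq:lb} gives the regret bound.
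\end{proof}

\end{document}
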